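\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\biboptions{sort&compress}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Oh}{\Omega_h}
\newcommand{\Os}{\Omega_s}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\ttau}{\tilde{\tau}}

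\begin{document}
\begin{frontmatter}

\title{Continuous Bounded-Speed Control under Periodic Planar Hard and Soft Constraints Can Be Deadlock-Free Exactly When Loops Stretch at Most Linearly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controllers for hard and soft constraints can deadlock: they stay safe but fail to recover soft constraints that are compatible with the hard ones. This paper determines when deadlocks can be removed. The plant is an uncertain, fully actuated MIMO system of any relative degree with known kinematics. The constraints are smooth and periodic, the hard set is a bounded connected domain with regular boundary, and the soft set is a topological ball inside it. Controllers may have memory and depend on time. They must be safe, and their trajectories must depend continuously on the initial state, with a speed bound that is uniform on compact sets. Let $\ell(k)$ measure how much $k$ periods of the motion stretch loops based in the soft set. For planar positions, we prove that some controller recovers the soft constraints from every safe initial state if and only if $\ell(k)=O(k)$, and that the total violation time can be bounded uniformly if and only if $\ell$ is bounded. A low-complexity law, designed offline from the constraints, attains both. In every dimension, exponential growth of $\ell$ forces each controller to have uncountably many trajectories that violate the soft constraints for a positive fraction of time. Three slowly moving discs that never approach a fixed target are enough.
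\end{abstract}

\end{frontmatter}

\section{Introduction}

Many specifications for mechanical systems are time-varying constraints on the position. Some are hard, such as avoiding moving obstacles, and must hold at every instant. Others are soft, such as staying near a moving target, and may be suspended while they conflict with the hard ones. Designs based on Control Barrier Functions (CBFs) express this priority through slack variables in an online optimization \cite{ames}. Funnel Control \cite{irs} and Prescribed Performance Control (PPC) \cite{br} use closed-form laws that need almost no model. They have been adapted to hard and soft funnels \cite{mbd22} and to coupled constraints \cite{mlbd}.

Mehdifar, Bechlioulis and Dimarogonas \cite{source} recently obtained a closed-form law for general time-varying hard and soft constraints. It keeps an uncertain MIMO system safe and relaxes the soft constraints when needed. However, its hard and soft terms may cancel, and the soft constraints are then not recovered even though the two specifications are compatible. A simulation in \cite{source} shows a small time variation freeing the state from one such deadlock. The characterization and removal of deadlocks are left open there.

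For static constraints, several obstructions are known. Obstacles rule out global stabilization of a point by continuous feedback \cite{kr,sontag}, and they rule out continuous motion planning \cite{farber}. CBF filters create undesired equilibria \cite{reis}, and continuous safe feedback is subject to Brockett-type conditions \cite{kk,desa}. These results do not prevent every trajectory from eventually staying in a soft set with nonempty interior, because the unwanted equilibria can be placed inside that set. Among moving obstacles, convergence has been established for switching laws \cite{mhs} and for almost all initial states \cite{nmv}. We know of no criterion that decides whether a continuous controller can serve all initial states when the constraints move.

The closest earlier work comes from surface dynamics. Rods that move along a pseudo-Anosov braid force chaos in the surrounding fluid \cite{bas}. Braided orbits of periodic planar systems force further periodic orbits \cite{matsuoka}. The orbits of a pseudo-Anosov map are shadowed by those of every isotopic homeomorphism \cite{handel}. For a memoryless periodic feedback on a first-order planar plant, these results already point to non-recovering trajectories in the pseudo-Anosov case. A controller with internal states or aperiodic time dependence, or a plant of higher order, induces no map of the plane, so the question becomes one about families of trajectories. Our exponential obstruction adapts the shadowing idea of \cite{handel} and the rescaled limits of metrics used in \cite{gjll}. The possible growth types of free-group automorphisms, including quadratic growth, are known \cite{levitt}.

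\textbf{Contributions:} We consider the system class of \cite{source} under smooth periodic constraints, with a ball-shaped soft set inside a connected hard set. The controllers are safe, continuous, and of bounded speed, in the sense of Section~\ref{sec:prob}. To the motion of the constraints we attach a stretching function $\ell(k)$. \textit{(i) Exact criterion:} in the plane, a deadlock-free controller exists if and only if $\ell(k)=O(k)$ (Theorem~\ref{th:main}). Zero topological entropy is not sufficient. \textit{(ii) Violation time:} in the plane, the worst-case violation time can be kept below any prescribed $T>0$ if $\ell$ is bounded. Otherwise it grows linearly for every controller. \textit{(iii) Controller design:} one low-complexity law attains both positive results, using no plant information except the kinematics. \textit{(iv) Exponential stretching:} in every dimension, exponential growth of $\ell$ forces persistent violation. For closed loops with an exponential sensitivity bound, it also gives a lower bound on the Hausdorff dimension of the deadlock set (Theorem~\ref{th:exp}). This extends to stationary random sequences of moves (Corollary~\ref{cor:random}). Thus time variation can itself be the cause of deadlocks that no continuous bounded-speed design removes.

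\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\nabla$ is the spatial gradient, and $\mathrm{cl}$ denotes closure. We write $\mathbb{I}_i^j\coloneqq\{i,\dots,j\}$. The identity of a group is $e$. Tildes denote lifts to a universal cover. The letter $C$ denotes constants that do not depend on the time variables $t$ and $k$.

\section{Problem Formulation}
\label{sec:prob}

Consider the system
\begin{equation}\label{eq:sys}
\dot{\bx}_i=\bm{f}_i(t,\bar{\bx}_i)+\bG_i(t,\bar{\bx}_i)\,\bx_{i+1},\qquad i\in\mathbb{I}_1^r,\qquad \bx_{r+1}\coloneqq\bu,
\end{equation}
where $\bx_i\in\R^n$, $n\ge2$, $\bar{\bx}_i\coloneqq(\bx_1,\dots,\bx_i)$, and $\bx\coloneqq\bar{\bx}_r$ is measured. We call $\bx_1$ the position.

\begin{assumption}\label{as:plant}
The maps $\bm{f}_i,\bG_i$ are piecewise continuous in $t$ and locally Lipschitz in the state, locally uniformly in $t$. They are bounded on $\R_{\ge0}\times S$ for every compact $S$. For $i\ge2$, the symmetric part of $\bG_i$ is uniformly positive definite. The matrix $\bG_1$ is known, $\mathcal{C}^1$ and invertible, and $\bG_1^{-1}$ and its first derivatives are bounded on every such set $\R_{\ge0}\times S$. All other terms are unknown.
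\end{assumption}

This is the class of \cite{source}, with the bound on the derivatives of $\bG_1^{-1}$ made explicit. As in that paper, each group of constraints is consolidated into one function, $\alpha_h$ or $\alpha_s$. The hard and soft sets are
\[
\Omega_\star(t)\coloneqq\{\bx_1\in\R^n\mid\alpha_\star(t,\bx_1)>0\},\qquad\star\in\{h,s\}.
\]

\begin{assumption}\label{as:sets}
The functions $\alpha_h,\alpha_s$ are smooth and $1$-periodic in $t$, and $\nabla\alpha_\star\neq0$ wherever $\alpha_\star=0$. The sets $\Oh(t)$ are connected and uniformly bounded. The set $\mathrm{cl}\,\Os(t)$ is diffeomorphic to a closed ball and is contained in $\Oh(t)$.
\end{assumption}

The two specifications are therefore compatible at all times, so every violation of the soft constraints is due to the controller. The effect of an earlier conflict is treated in Corollary~\ref{cor:conflict}.

Fix a plant. A controller, which may be dynamic, time-varying and model-based, is \emph{admissible} if the closed loop has the following properties on the set of initial states with $\bx_1(0)\in\Oh(0)$.
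\begin{itemize}
\item[(A1)] \emph{Safety:} there is a unique solution on $[0,\infty)$, and $\bx_1(t)\in\Oh(t)$ for all $t\ge0$.
\item[(A2)] \emph{Continuity:} $\bx_1(t)$ is a continuous function of $(t,\bx(0))$.
\item[(A3)] \emph{Bounded speed:} $\|\dot{\bx}_1\|$ is bounded, uniformly for $t\ge0$ and for $\bx(0)$ in any compact subset.
\end{itemize}
A trajectory \emph{recovers} if $\bx_1(t)\in\Os(t)$ for all sufficiently large $t$. Otherwise it is \emph{deadlocked}; it need not be at rest. The controller is \emph{deadlock-free} if all its trajectories recover.

In the negative results we fix $\bx_2(0),\dots,\bx_r(0)$ arbitrarily and vary only the initial position $\bz$, writing $\bx_1(t;\bz)$. The \emph{violation time} is
\[
\mu(t;\bz)\coloneqq\mathrm{meas}\{s\in[0,t]\mid\bx_1(s;\bz)\notin\Os(s)\}.
\]
A \emph{spine} is a finite connected graph $K\subset\Oh(0)$ whose inclusion is surjective on fundamental groups. In the plane, one loop around each obstacle, joined at a point, is a spine. We write $V_K$ for the speed bound over $\bz\in K$.

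\textbf{Objective:} Decide from the constraints whether a deadlock-free admissible controller exists, and construct one when it does. Decide also whether the total violation time can be bounded independently of the initial state.

\section{Main Results}

We first define the stretching function and then give the control law. Theorems~\ref{th:main} and~\ref{th:exp} and their corollaries follow.

\subsection{Stretching of Loops by Time-Varying Constraints}

Let $M\coloneqq\mathrm{cl}\,\Oh(0)$ and $D\coloneqq\mathrm{cl}\,\Os(0)$. Choose a smooth periodic curve $\bp(t)\in\Os(t)$, and put $p\coloneqq\bp(0)$. Using cutoffs, choose a smooth periodic vector field with compact spatial support that equals $\dot{\bp}(t)$ near $\bp(t)$ and equals $-(\partial_t\alpha_\star)\nabla\alpha_\star/\|\nabla\alpha_\star\|^2$ near $\partial\Omega_\star(t)$. Its flow $\Phi_t$ from time $0$ maps $M$, $D$, $p$ to $\mathrm{cl}\,\Oh(t)$, $\mathrm{cl}\,\Os(t)$, $\bp(t)$. With $F\coloneqq\Phi_1|_M$, we have $\Phi_{k+s}=\Phi_sF^k$ on $M$ for integers $k\ge0$.

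The map $F$ induces an automorphism $\varphi$ of $\Pi\coloneqq\pi_1(M,p)$. Fix generators $a_1,\dots,a_b$ of $\Pi$, and let $|g|$ be the word length of $g$. In the plane, $b$ is the number of obstacles and $a_j$ is a simple loop around the $j$-th one. Define
\begin{equation}\label{eq:ell}
\ell(k)\coloneqq\max\{1,|\varphi^k(a_1)|,\dots,|\varphi^k(a_b)|\},\qquad
\gamma\coloneqq\lim_{k\to\infty}\frac{\ln\ell(k)}{k}.
\end{equation}
We have $|\varphi^k(g)|\le\ell(k)|g|$ and $\ell(j+k)\le\ell(j)\ell(k)$, so the limit exists.

One may picture an elastic loop tied to the target and dragged along by the obstacles. Up to constants, $\ell(k)$ is the length of the longest of the $b$ loops after $k$ periods, once it is pulled tight. Other choices of the generators, of $\bp$ or of the vector field change $\ell$ by at most a bounded factor.

\subsection{Low-Complexity Controller Design}

\textbf{Step 0 (offline).} Let $\varpi(t)$ be either $1$ or $1+t$. Let $T_0>0$, and let $B$ be an open ball with closure in $\Oh(0)$. A \emph{carrier} of rate $\varpi$ is a continuous map $\Psi:\R_{\ge0}\times\Oh(0)\to\R^n$ with the following properties.
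\begin{itemize}
\item[(C1)] $\Psi(0,\bxi)=\bxi$, and $\Psi(t,\bxi)=\bp(t)$ for $\bxi\in B$ and $t\ge T_0$.
\item[(C2)] $\Psi$ is $C$-Lipschitz in $t$ and locally $C\varpi(t)$-Lipschitz in $\bxi$.
\item[(C3)] For every compact $S\subset\Oh(0)$, the distance from $\Psi(t,S)$ to $\R^n\setminus\Oh(t)$ has a positive lower bound over $t\ge0$.
\end{itemize}
Carriers are constructed in \ref{app:main}. By \cite[Lemma~1.1]{fi}, there is $\psi\in\mathcal{C}^2(M)$ that is positive on $\Oh(0)$, vanishes on $\partial M$, and has no critical point in $M\setminus B$.

\textbf{Step 1-a.} For a gain $\kappa>0$, generate the reference
\begin{equation}\label{eq:ref}
\dot{\bxi}=\frac{\kappa}{\varpi(t)}\nabla\psi(\bxi),\qquad\bxi(0)=\bx_1(0),\qquad\by(t)\coloneqq\Psi(t,\bxi(t)).
\end{equation}

\textbf{Step 1-b.} Choose $\vartheta_1>0$, depending continuously on $\bx_1(0)$, with two properties. First, the closed ball of radius $\vartheta_1$ about $\bp(t)$ lies in $\Os(t)$ for all $t$. Second, $\vartheta_1$ is smaller than the infimum in (C3) for $S=\{\psi\ge\psi(\bx_1(0))\}$. This infimum is a positive monotone function of $\psi(\bx_1(0))$, so a continuous choice exists. With $k_1>0$, set
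\[
\be_1\coloneqq\frac{\bx_1-\by}{\vartheta_1},\qquad\bs_1\coloneqq-k_1\bG_1^{-1}\frac{\be_1}{1-\|\be_1\|^2}.
\]

\textbf{Step $\bm{i}$ ($\bm{2\le i\le r}$).} With $k_i>0$ and $\vartheta_i\coloneqq1+\|\bx_i(0)-\bs_{i-1}(0)\|$, set
\[
\be_i\coloneqq\frac{\bx_i-\bs_{i-1}}{\vartheta_i},\qquad\bs_i\coloneqq-k_i\frac{\be_i}{1-\|\be_i\|^2}.
\]

\textbf{Step $\bm{r+1}$.} Apply
\begin{equation}\label{eq:law}
\bu\coloneqq\bs_r.
\end{equation}

\textbf{\textit{Design Philosophy:}} The flow of $\nabla\psi$ has all its equilibria in $B$, and the carrier sends $B$ to the target. The carrier may stretch distances by a factor $1+t$, so the flow is slowed by that factor to keep the speed bounded. Every trajectory still arrives, because $\int_0^\infty dt/(1+t)=\infty$. This is the mechanism of the classical puzzle of the ant on a stretching rope. The remaining steps are the approximation-free PPC recursion of \cite{br}.

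\begin{proposition}\label{prop:law}
Suppose that Assumptions~\ref{as:plant} and~\ref{as:sets} hold and that a carrier exists. Then \eqref{eq:law} is admissible and deadlock-free, and all closed-loop signals are bounded. If $\varpi=1$, the total violation time of every trajectory is at most $T_0+\max\psi/(\kappa m_0^2)$, where $m_0\coloneqq\min_{M\setminus B}\|\nabla\psi\|$.
\end{proposition}
\begin{proof}
See \ref{app:law}.
\end{proof}

\subsection{Deadlock Analysis}

Below, $\epsilon_0>0$ is a constant that depends only on the constraints.

\begin{theorem}\label{th:main}
Let $n=2$ and let Assumptions~\ref{as:plant} and~\ref{as:sets} hold.
\begin{itemize}
\item[(a)] A deadlock-free admissible controller exists if and only if $\ell(k)=O(k)$. If this condition fails, then for every admissible controller, every spine contains uncountably many deadlocked initial positions.
\item[(b)] An admissible controller with total violation time bounded over all initial states exists if and only if $\ell$ is bounded. In that case the bound can be any prescribed $T>0$, and the controller can be taken deadlock-free. Otherwise, every admissible controller and every spine $K$ satisfy
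\begin{equation}\label{eq:regret}
\liminf_{t\to\infty}\ \sup_{\bz\in K}\frac{\mu(t;\bz)}{t}\ \ge\ \frac{\epsilon_0}{1+V_K}.
\end{equation}
\end{itemize}
Both existence statements are realized by \eqref{eq:law}, with bounded closed-loop signals.
\end{theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

Under exponential stretching, the obstruction is stronger and holds in every dimension.

\begin{theorem}\label{th:exp}
Let $n\ge2$, let Assumptions~\ref{as:plant} and~\ref{as:sets} hold, and let $\gamma>0$. Consider any admissible controller.
\begin{itemize}
\item[(a)] Every spine $K$ contains uncountably many $\bz$ with $\liminf_{t\to\infty}\mu(t;\bz)/t\ge\epsilon_0/(1+V_K)$.
\item[(b)] Let $\Lambda>0$. Suppose that for every compact $S\subset\Oh(0)$ there is $C_S$ such that
\[
\|\bx_1(t;\bz)-\bx_1(t;\bz')\|\le C_Se^{\Lambda t}\|\bz-\bz'\|,\qquad \bz,\bz'\in S,\quad t\ge0.
\]
Then $\Lambda\ge\gamma$, and the set of deadlocked initial positions has Hausdorff dimension at least $n-1+\gamma/\Lambda$.
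\end{itemize}
\end{theorem}
\begin{proof}
See \ref{app:exp}.
\end{proof}

The law of \cite{source} is safe and locally Lipschitz. It is therefore admissible whenever its speed bound is uniform on compact sets of initial states. The same holds for a safe, locally Lipschitz CBF filter or learned policy on a robot with a speed limit. When $n=2$ and $\ell(k)\ne O(k)$, no tuning makes such a design deadlock-free.

Starting inside the soft set does not remove the difficulty, because one conflict can take the place of a bad initial state.

\begin{corollary}\label{cor:conflict}
Let $n=2$, let Assumption~\ref{as:sets} hold for $t\ge0$, and suppose that $\ell(k)\ne O(k)$. Then some generator $a_j$ has the following property. Fix a state at $t=-1$ with $\bx_1(-1)\in\Os(0)$. On $[-1,0]$, freeze the hard set and let the motion of the soft set depend on a parameter $\sigma\in[0,1]$. For $\sigma=0$ let it stay at rest, and for $\sigma=1$ let it travel once along $a_j$ inside the hard set. Suppose that the closed-loop trajectories are safe, are continuous in $(t,\sigma)$, have a common speed bound, and never violate the soft constraints for $\sigma\in\{0,1\}$. Then uncountably many of them are deadlocked.
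\end{corollary}
\begin{proof}
See the end of \ref{app:main}.
\end{proof}

The intermediate values of $\sigma$ may sweep the target over one obstacle. Every conflict then ends by $t=0$, yet some of these trajectories never recover.

\begin{remark}\label{rem:static}
If the hard constraints are static, a deadlock-free admissible controller exists in every dimension. Indeed, formula \eqref{eq:carrier} with $\Psi^0(t,\bxi)=\bxi$, $\bq_0=p$ and $\Gamma(t,u)=\bp(ut)$ gives a carrier of rate $1+t$. The obstruction in Theorem~\ref{th:main}(a) is therefore caused by the motion of the hard constraints.
\end{remark}

\begin{remark}
The negative results need both (A2) and the uniformity in (A3). Without (A2), one can select a safe path to the target at $t=0$ and track it. Without uniformity, \eqref{eq:carrier} with $\Psi^0=\Phi_t$, $\bq_0=p$ and $\Gamma(t,u)=\bp(t)$ makes every trajectory recover, each with its own speed bound. We do not claim that the deadlock set has positive measure, so the theorems are consistent with almost-global convergence results.
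\end{remark}

\subsection{From Periodic to Random Motions}

Consider finitely many pairs $(\alpha_h,\alpha_s)$, called moves. Each satisfies Assumption~\ref{as:sets}, and all agree with one static pair near integer times. On $[k,k+1]$ apply move $i_k$, where $(i_k)$ is a stationary ergodic sequence. Let $\varphi_i$ be the automorphism of move $i$, with a common base point. Put $\varphi_{k,N}\coloneqq\varphi_{i_{N-1}}\circ\dots\circ\varphi_{i_k}$, and define $\ell(k,N)$ from $\varphi_{k,N}$ as in \eqref{eq:ell}. Since $\ell(0,N)\le\ell(0,k)\ell(k,N)$, Kingman's theorem shows that $N^{-1}\ln\ell(0,N)$ converges almost surely to a constant $\gamma$.

\begin{corollary}\label{cor:random}
If this constant $\gamma$ is positive, then almost surely the conclusions of Theorem~\ref{th:exp} hold for every plant satisfying Assumption~\ref{as:plant} and every admissible controller. This includes controllers that know the whole sequence $(i_k)$ in advance.
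\end{corollary}
\begin{proof}
We use \cite[Theorem~1.1]{gk}, which refines a lemma of Karlsson and Margulis. It gives, almost surely, numbers $\delta_k\to0$ and infinitely many $N$ such that
\[
|\ln\ell(0,N)-\ln\ell(k,N)-\gamma k|\le k\delta_k\qquad\text{for all }k\le N.
\]
Hence, for each $\eta<\gamma$, these $N$ satisfy $\ell(k,N)\le C_\eta e^{-\eta k}\ell(0,N)$. This replaces \eqref{eq:record}. The constants of Lemma~\ref{lem:lift} can be chosen for all moves at once. \ref{app:exp} then applies with $\varphi_{0,k}$ in place of $\varphi^k$, and with the factor $C_\eta$ added to the inequality in \eqref{eq:norm}.
\end{proof}

\section{Examples}

In all examples the workspace is a disc, and the obstacles and the soft set are small disjoint discs.

\textbf{Example 1:} With at most one obstacle, $\Pi$ is trivial or cyclic, so $\ell$ is bounded for every periodic motion. The total violation time can then be prescribed. Now take two static obstacles and let the target circle the first. Then $\varphi$ is conjugation by $a_1^{\pm1}$, and $\ell(k)=2k+1$. Deadlocks can be removed, but the worst-case violation time grows linearly.

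\textbf{Example 2:} Let the target rest near the wall, and place three identical obstacles in a row. In each period, the left pair is exchanged by a half turn, and then the right pair is exchanged by a half turn in the opposite sense. This is the stirring protocol of \cite{bas}. The two automorphisms descend to
\[
\langle a_1,a_2,a_3\mid a_1^2,\,a_2^2,\,a_3^2,\,(a_1a_2a_3)^2\rangle\cong\mathbb{Z}^2\rtimes\mathbb{Z}/2.
\]
On $\mathbb{Z}^2$ they act by $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Hence $\gamma\ge\ln\frac{3+\sqrt5}{2}$ per period, and Theorem~\ref{th:exp} applies however slowly the obstacles move.

The same is true if each exchange is chosen by a fair coin. Group the moves into consecutive pairs. A mixed pair at least doubles the smallest entry of a positive vector, and no move decreases that entry. Thus $\gamma\ge\frac14\ln2$ in Corollary~\ref{cor:random}.

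\textbf{Example 3:} Take three obstacles, and let the first two revolve once about each other in each period. If the target rests, we obtain an automorphism $\varphi_0$ that fixes $a_3$ and conjugates $a_1,a_2$ by $w=a_1a_2$. The growth is linear, so deadlocks can be removed.

Now let the target also circle the last two obstacles after each revolution. With suitable orientations, $\varphi(g)=c\,\varphi_0(g)\,c^{-1}$ with $c=a_2a_3$. Therefore $\varphi^k(g)=c_k\varphi_0^k(g)c_k^{-1}$, where
\[
c_k=\prod_{j=0}^{k-1}\big(w^ja_2w^{-j}a_3\big).
\]
The $j$-th factor has reduced length $4j$ for $j\ge1$, and different factors do not cancel. So $\ell(k)\sim4k^2$. Here $\gamma=0$, and the obstacles move exactly as before, but no admissible controller is deadlock-free.

\section{Conclusions}

For periodic planar constraints with a ball-shaped soft set inside the hard set, the growth of $\ell$ decides what continuous bounded-speed control can achieve. Bounded growth permits a prescribed total violation time. Linear growth permits recovery from every state, with no uniform bound. Faster growth forces deadlocks. Exponential growth also forces deadlocks in higher dimensions and under stationary random sequences of moves. An exact criterion for $n\ge3$, or for aperiodic motions with subexponential stretching, remains open. It is also open whether the offline carrier can be replaced by local measurements of the constraints.

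\appendix

\section{Proof of Proposition \ref{prop:law}}
\label{app:law}

\textbf{Phase I (reference).} The function $\psi$ is nondecreasing along \eqref{eq:ref}, so $\bxi$ stays in the compact set $\{\psi\ge\psi(\bx_1(0))\}\subset\Oh(0)$. Since $\int_0^\infty dt/\varpi=\infty$, the curve $\bxi$ traverses a whole forward orbit of $\nabla\psi$. The limit set of this orbit consists of critical points, which lie in the open set $B$. Hence $\bxi(t)\in B$ and $\by(t)=\bp(t)$ for all large $t$. If $\varpi=1$, then $\dot\psi\ge\kappa m_0^2$ outside $B$, so $\bxi$ spends at most $\max\psi/(\kappa m_0^2)$ time there. By (C2), $\by$ is Lipschitz, with a constant independent of $\bx(0)$.

\textbf{Phase II (tracking).} Put $\bs_0\coloneqq\by$ and $\vartheta_{r+1}\be_{r+1}\coloneqq0$. Initially $\be_1=0$, and $\|\be_i\|\le1-1/\vartheta_i$ for $i\ge2$. Consider the maximal interval on which the solution exists and all $\|\be_i\|<1$. There $\bx_1$ is bounded.

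Suppose that $\bar{\bx}_i$ is bounded and $\bs_{i-1}$ is Lipschitz in time. Substituting $\bx_{i+1}=\bs_i+\vartheta_{i+1}\be_{i+1}$ in \eqref{eq:sys} gives, almost everywhere,
\[
\vartheta_i\,\be_i^\top\dot{\be}_i\le C_i-k_i\lambda_i\frac{\|\be_i\|^2}{1-\|\be_i\|^2}.
\]
Here $\lambda_1=1$, and for $i\ge2$ the constant $\lambda_i>0$ bounds the symmetric part of $\bG_i$ from below. Thus $\|\be_i\|$ stays away from $1$. It follows in turn that $\bs_i$, $\bx_{i+1}$, $\dot{\bx}_i$, $\dot{\be}_i$ and $\dot{\bs}_i$ are bounded. By induction this holds for all $i$, so the solution exists on $[0,\infty)$. All bounds are uniform on compact sets of initial states, which gives (A3).

\textbf{Phase III (constraints).} We have $\|\bx_1-\by\|<\vartheta_1$. By Step~1-b, this gives (A1), and it gives $\bx_1(t)\in\Os(t)$ whenever $\by(t)=\bp(t)$. Phase~I now yields recovery and the bound on the violation time. Finally, $\by$ and the $\vartheta_i$ depend continuously on $\bx(0)$, so (A2) follows from continuous dependence of solutions on parameters. \hfill$\square$

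\section{Lifted Trajectories}
\label{app:lift}

Let $\tM$ be the universal cover of $M$, with the lifted length metric $d$. The group $\Pi$ acts on it by deck transformations. Fix a lift $\tp$ of $p$, the lift $\tD\ni\tp$ of $D$, and the lift $\tF$ of $F$ that fixes $\tp$. Then $\tF g=\varphi(g)\tF$ and $\tF\tD=\tD$. Distinct sets $g\tD$ are at distance at least some $\delta_0>0$. By the \v{S}varc--Milnor lemma, $|g|$ and $d(\tp,g\tp)$ are comparable up to constants.

A \emph{lifted trajectory} is a safe trajectory together with a lift of its initial position. Lift the path $\Phi_t^{-1}(\bx_1(t))$ from that point, call the result $\tilde x(t)$, and set
\[
X_k\coloneqq\tF^k\tilde x(k).
\]
This point is a lift of $\bx_1(k)$. Let $g_k\tD$ be a lift of $D$ nearest to $X_k$, so that $d(X_k,g_k\tp)\le C$. Put $w_k\coloneqq\varphi(g_k)^{-1}g_{k+1}$, and let $\mu_k$ be the violation time in $[k,k+1]$.

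A \emph{family} is a set of lifted trajectories with a common speed bound that depend continuously on $\sigma\in[0,1]$. For an admissible controller, every arc in the preimage $\tK$ of a spine $K$ defines a family. The graph $\tK$ is connected, and its projection to $K$ is countable-to-one.

\begin{lemma}\label{lem:lift}
For lifted trajectories of speed at most $V$, the following hold, with $C$ depending only on the constraints.
\begin{itemize}
\item[(i)] $X_k$ depends continuously on the lifted trajectory. Translating the initial lift by $g$ replaces $X_k$ by $\varphi^k(g)X_k$.
\item[(ii)] $d(X_{k+1},\tF X_k)\le C(1+V)$.
\item[(iii)] If the trajectory recovers, there is $g\in\Pi$ such that $X_k\in\varphi^k(g)\tD$ for all large $k$. We say that it \emph{settles at} $g$.
\item[(iv)] $|w_k|\le C(1+V)\mu_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from homotopy lifting. For (iii), note that $\tilde x(t)$ eventually stays in a single set $g\tD$.

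For $t\in[k,k+1]$, the path $\tF^k\tilde x(t)$ is a lift of $\Phi_{t-k}^{-1}(\bx_1(t))$. Its speed is thus at most $V_1\coloneqq C(1+V)\ge1$. It joins $X_k$ to $\tF^{-1}X_{k+1}$, and $\tF$ is Lipschitz. This proves (ii).

The part of this path outside the lifts of $D$ has length at most $V_1\mu_k$. So the path visits at most $1+V_1\mu_k/\delta_0$ of these lifts. Taking a shortcut of bounded length through each gives $d(X_k,\tF^{-1}X_{k+1})\le C(1+V_1\mu_k)$. Hence $|w_k|\le C(1+V_1\mu_k)$.

Fix $\delta_1\in(0,1)$ such that $\delta_1$ and $\mathrm{Lip}(\tF)\delta_1$ are less than $\delta_0/2$. If $V_1\mu_k<\delta_1$, the path meets some $g\tD$ and stays within $\delta_1$ of it. Then $g_k=g$ and $g_{k+1}=\varphi(g)$, so $w_k=e$. If $V_1\mu_k\ge\delta_1$, the previous bound gives (iv).
\end{proof}

\section{Proof of Theorem \ref{th:exp}}
\label{app:exp}

\textbf{Phase I (a continuous limit of the trajectories).} Fix $\eta\in[\gamma/2,\gamma)$. The sequence $\ell(N)e^{-\eta N}$ is unbounded, so it exceeds all its earlier values for infinitely many $N$. These $N$ satisfy
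\begin{equation}\label{eq:record}
\ell(N-k)\le e^{-\eta k}\ell(N),\qquad0\le k\le N.
\end{equation}
By a diagonal argument, $\nu(g)\coloneqq\lim|\varphi^N(g)|/\ell(N)$ exists for every $g\in\Pi$ along a subsequence of these $N$. The function $\nu$ is symmetric and subadditive, and
\begin{equation}\label{eq:norm}
\max_j\nu(a_j)=1,\qquad\nu(\varphi^{-k}(g))\le e^{-\eta k}|g|.
\end{equation}
Let $(Y,\rho)$ be the metric completion of $\Pi$ for the pseudometric $\rho(g,g')\coloneqq\nu(g^{-1}g')$. The group $\Pi$ acts isometrically on $Y$. We identify elements of $\Pi$ with their images, which form a countable dense subset of $Y$.

For a lifted trajectory of speed at most $V$, put $\hat g_k\coloneqq\varphi^{-k}(g_k)$. Then $\hat g_k^{-1}\hat g_{k+1}=\varphi^{-k-1}(w_k)$. By Lemma~\ref{lem:lift}(iv) and \eqref{eq:norm}, $\hat g_k$ converges to a point $Z\in Y$, and
\begin{equation}\label{eq:rate}
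\rho(\hat g_k,Z)\le C_Ve^{-\eta k}.
\end{equation}
If two such trajectories have $d(X_k,X_k')\le1$, then $|g_k^{-1}g_k'|\le C$. Therefore
\begin{equation}\label{eq:close}
d(X_k,X_k')\le1\quad\Longrightarrow\quad\rho(Z,Z')\le C_V'e^{-\eta k}.
\end{equation}
So $Z$ is continuous along every family. For an admissible controller, it is a continuous function of the lifted initial position. It is equivariant by Lemma~\ref{lem:lift}(i). A trajectory that settles at $g$ has $Z=g$. In particular, \emph{recovering trajectories give only countably many values of $Z$}.

The map $Z$ is not constant on $\tK$. Otherwise its value $y$ would be fixed by $\Pi$. Then $\rho(g,y)$ would be the same for all $g\in\Pi$, and it would be zero by density. This would give $\nu\equiv0$, contrary to \eqref{eq:norm}.

\textbf{Phase II (fraction of time).} Choose an arc $I\subset\tK$ on which $Z$ is not constant. Let $y_0$ be a value of $Z$ on $I$, and put $f\coloneqq\rho(Z,y_0)$. Then $f(I)$ is an interval of positive length.

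For $0<x<1/(2b)$ we have $\sum_{g\in\Pi}x^{|g|}\le(1-2bx)^{-1}$. Hence the number of sequences $(w_0,\dots,w_{k-1})$ with $\sum_j|w_j|\le\theta k$ is at most $x^{-\theta k}(1-2bx)^{-k}$. Choose first $x$ and then $\theta>0$ so small that this is at most $e^{\gamma k/4}$. These choices depend only on $b$ and $\gamma$.

On $I$, the element $g_0$ takes finitely many values, and $(g_0,w_0,\dots,w_{k-1})$ determines $\hat g_k$. By \eqref{eq:rate}, the values of $f$ at points with $\sum_{j<k}|w_j|\le\theta k$ lie in at most $Ce^{\gamma k/4}$ intervals of length $Ce^{-\gamma k/2}$. The total lengths are summable in $k$. By the Borel--Cantelli lemma, almost every value in $f(I)$ is attained only at points with $\sum_{j<k}|w_j|>\theta k$ for all large $k$. There are thus uncountably many such points. By Lemma~\ref{lem:lift}(iv), each of them satisfies $\mu(k;\bz)\ge\theta k/(C(1+V_K))$ for all large $k$. This proves (a).

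\textbf{Phase III (dimension).} Since $Z$ is not locally constant, there is a small closed ball $S\subset\Oh(0)$, identified with one of its lifts, whose interior contains a segment on which $Z$ is not constant. Define $f$ as above, with $y_0$ a value of $Z$ on this segment.

For $\bz,\bz'\in S$, the segment between them is mapped at time $k$ to a path of length at most $C_Se^{\Lambda k}\|\bz-\bz'\|$. A lift of this path joins $X_k(\bz)$ to $X_k(\bz')$. Apply \eqref{eq:close} with the largest $k$ for which this length bound is at most $1$. It follows that $f$ is H\"older continuous on $S$ with exponent $\eta/\Lambda$. Since $f$ is not constant, $\eta\le\Lambda$.

By continuity, $f$ is nonconstant on all nearby parallel segments. On each of them, the deadlocked positions are mapped by $f$ onto a set that contains an interval minus a countable set. These positions therefore have positive $(\eta/\Lambda)$-dimensional Hausdorff measure. We now use the slicing inequality \cite[Theorem~7.7]{mattila}: for an orthogonal projection $\mathrm{pr}:\R^n\to\R^{n-1}$, a set $A\subset\R^n$ and $0\le s\le1$,
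\[
\int^*\mathcal{H}^{s}\big(A\cap\mathrm{pr}^{-1}(v)\big)\,dv\le C\,\mathcal{H}^{n-1+s}(A).
\]
It shows that the deadlock set has dimension at least $n-1+\eta/\Lambda$. Letting $\eta\uparrow\gamma$ proves (b). \hfill$\square$

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

If $\gamma>0$, then $\ell(k)\ne O(k)$, and Theorem~\ref{th:exp}(a) gives both negative statements. So assume $\gamma=0$. We may replace the period by a multiple and rescale time. By submultiplicativity, this does not affect whether $\ell$ is bounded or $O(k)$.

\textbf{Phase I (normal form).} We use the Nielsen--Thurston classification \cite[Chapters~13 and~14]{fm}. A power of $F$ is isotopic to a map that preserves a decomposition of $M$ along annuli and, on each remaining component, is the identity or pseudo-Anosov. Isotopies may move $\partial M$ and $p$. A pseudo-Anosov component stretches some closed curve exponentially, which $\gamma=0$ excludes.

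We may thus assume that $F$ is isotopic to a product $\tau$ of nonzero powers of Dehn twists, possibly an empty product. The twists are supported in disjoint interior annuli, whose cores are essential, nonperipheral and pairwise nonisotopic. The components of the complement of the open annuli are called \emph{pieces}. On them $\tau$ is the identity. If $b\ge2$, every piece has a nonabelian fundamental group. On each annulus we take $\tau$ to be a shear, so that $\mathrm{Lip}(\tau^k)\le C(1+k)$.

Let $H_s$, $s\in[0,1]$, be a piecewise smooth isotopy from the identity to $F^{-1}\tau$. Lift it starting from the identity, and put $\ttau\coloneqq\tF\widetilde H_1$. Then $\ttau g=\varphi(g)\ttau$, and $\ttau$ is at bounded distance from $\tF$.

If $\ell$ is bounded, then $\varphi$ has finite order, and we may assume that $\varphi$ is the identity. Then $F$ is isotopic to the identity \cite{fm}, and we take $\tau=\mathrm{id}$. In this case $\ttau$ is a central deck transformation, so it is trivial unless $b=1$. If $b=1$, we make it trivial by appending full rotations of the annulus $M$ to $H$. Thus \emph{if $\ell$ is bounded, we may assume that $\ttau=\mathrm{id}$}. If $\ell$ is unbounded, then $b\ge2$.

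The lifts of the cores of the annuli are called \emph{walls}. They are disjoint lines that cut $\tM$ into \emph{chambers}, and each chamber contains one lifted piece. The chambers and walls are the vertices and edges of a tree $\mathcal{T}$. We use two standard facts.
\begin{itemize}
\item[(F1)] A nontrivial deck transformation preserves at most one wall. This is because the cores are isotopic to distinct simple geodesics of a hyperbolic metric.
\item[(F2)] A lift of $\tau^m$, $m\ge1$, agrees with a deck transformation on each lifted piece. The two transformations on either side of a wall differ by a nonzero power of the generator of the stabilizer of that wall.
\end{itemize}
After doubling the period once more, either $\ttau$ fixes a vertex of $\mathcal{T}$ (\textit{Mode A}), or it translates an axis of $\mathcal{T}$ by some $L\ge2$ edges (\textit{Mode B}).

\textbf{Phase II (Mode A: linear growth and a carrier).} Here $\ttau$ preserves a lift $\tP$ of a piece $P$. Write $\ttau=c\,\ttau_0$, where $\ttau_0$ is the lift of $\tau$ that is the identity on $\tP$, and $c\in\Pi$ preserves $\tP$. The maps $c$ and $\ttau_0$ commute, because $\ttau_0c\,\ttau_0^{-1}$ is a deck transformation that agrees with $c$ on $\tP$. Hence $\varphi^k(g)=c^k(\ttau_0^kg\ttau_0^{-k})c^{-k}$. The middle factor moves a point $o\in\tP$ by
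\[
d(\ttau_0^ko,\ttau_0^kgo)\le C(1+k)\,d(o,go).
\]
So $\ell(k)=O(k)$.

We now construct a carrier of rate $\varpi=1$ if $\ttau=\mathrm{id}$, and of rate $\varpi=1+t$ otherwise. For $t=k+s$ with $s\in[0,1]$, set
\[
\Psi^0(t,\cdot)\coloneqq\Phi_sH_s\tau^k.
\]
This is continuous at integer times, because $\Phi_1H_1=\tau$. It satisfies $\Psi^0(0,\cdot)=\mathrm{id}$ and (C2). It also satisfies (C3), because $\tau^k(S)$ lies in the union of $S$ and the annuli.

Next we connect $\Psi^0$ to the target. Choose a Lipschitz path $\tilde q:[0,1]\to\tP\setminus\partial\tM$ with $\tilde q(1)=c^{-1}\tilde q(0)$, constant if $c=e$. Extend its projection to a periodic curve $\bq(t)$ in $P$, and put $\bq_0\coloneqq\bq(0)$. Choose a Lipschitz path $\beta_0$ from $\tilde q(0)$ to $\tp$ in the interior of $\tM$. Since $\ttau\tilde q(1)=\tilde q(0)$, the path $\beta_1\coloneqq\tF^{-1}\beta_0$ joins $\widetilde H_1\tilde q(1)$ to $\tp$.

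The interior of $\tM$ is simply connected. So $\beta_0$ and $\beta_1$ extend to a Lipschitz homotopy $\beta_s(u)$ in that interior, with $\beta_s(0)=\widetilde H_s\tilde q(s)$ and $\beta_s(1)=\tp$. Project $\beta_s(u)$ to $M$ and apply $\Phi_s$. The results for $s=0$ and $s=1$ coincide. We thus obtain a periodic Lipschitz family of paths $\bm{\beta}(t,u)$ in $\Oh(t)$ from $\Psi^0(t,\bq(t))$ to $\bp(t)$. Define
\[
\Gamma(t,u)\coloneqq
\begin{cases}
\Psi^0(t,\bq(2ut)),&0\le u\le\frac12,\\
\bm{\beta}(t,2u-1),&\frac12\le u\le1.
\end{cases}
\]
On $P$ we have $\Psi^0(t,\cdot)=\Phi_sH_s$, which is uniformly Lipschitz. Therefore $\Gamma$ is $C$-Lipschitz in $t$ and $C\varpi(t)$-Lipschitz in $u$. The path $\Gamma(t,\cdot)$ joins $\Psi^0(t,\bq_0)$ to $\bp(t)$, at a distance from $\partial\Oh(t)$ that is bounded below.

Take three concentric open balls $B$, $B'$, $B''$ about $\bq_0$, of increasing radii and with closures in $\Oh(0)$. Let $\chi_1,\chi_2$ be Lipschitz cutoffs with values in $[0,1]$. We require $\chi_1=1$ on $B'$ and $\chi_1=0$ outside $B''$, and $\chi_2=1$ on $B$ and $\chi_2=0$ outside $B'$. Let $\zeta_1(t)$ rise linearly from $0$ to $1$ on $[0,T_0/2]$, and let $\zeta_2(t)$ do so on $[T_0/2,T_0]$. Both are constant elsewhere. Set
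\begin{equation}\label{eq:carrier}
\Psi(t,\bxi)\coloneqq\Psi^0\big(t,\ \bxi+\zeta_1(t)\chi_1(\bxi)(\bq_0-\bxi)\big)+\Gamma\big(t,\zeta_2(t)\chi_2(\bxi)\big)-\Gamma(t,0).
\end{equation}
Where $\zeta_2\chi_2=0$, the last two terms cancel. Where $\zeta_2\chi_2>0$, we have $\zeta_1\chi_1=1$, so the first and last terms cancel. This gives (C1) and (C3). Property (C2) holds for each term, since $\zeta_1,\zeta_2$ vary only on $[0,T_0]$.

Proposition~\ref{prop:law} now gives a deadlock-free admissible controller in Mode~A. If $\ell$ is bounded, then $\varpi=1$. Taking $T_0=T/2$ and $\kappa$ large makes the total violation time at most $T$.

\textbf{Phase II (Mode B: superlinear growth and deadlocks).} Fix a wall $W_0$ on the axis, and put $W_j\coloneqq\ttau^jW_0$ for $j\in\mathbb{Z}$. Let $U_j$ be the open side of $W_j$ that contains $W_{j+1}$. Then $\ttau U_j=U_{j+1}\subset U_j$, and every bounded set misses $U_j$ for large $j$. The closed sets $N_j\coloneqq\tM\setminus U_{-j}$ shrink, as $j\to\infty$, to the repelling end $\omega$ of the axis. Put $d_j\coloneqq d(W_j,W_{j+1})$.

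\textit{Claim 1: $d_j\to\infty$ as $|j|\to\infty$.} Ordered pairs of walls within a given distance form finitely many $\Pi$-orbits, since the walls are locally finite and $M$ is compact. If the claim fails, there are therefore $i<j$ and $g\in\Pi$ with $g(W_i,W_{i+1})=(W_j,W_{j+1})$. The map $g^{-1}\ttau^{j-i}$ is a lift of $\tau^{j-i}$ that preserves $W_i$ and $W_{i+1}$. Hence it preserves every wall and chamber between them.

Since $L\ge2$, these include two adjacent chambers. On the lifted piece in each, the map agrees with a deck transformation that preserves two walls. By (F1), both transformations are trivial. This contradicts (F2).

\textit{Claim 2: if $g\ne g'$, then $gN_j\cap g'N_j=\emptyset$ for large $j$.} Distinct ends of a tree have disjoint neighborhoods, so it suffices to show that $g\omega=\omega$ implies $g=e$. If $g\omega=\omega$, then $g$ shifts a ray of the axis leading to $\omega$ by some integer number $m$ of edges. If $m=0$, then $g=e$ by (F1). If $m\ne0$, then one of $g^{L}$ and $g^{-L}$ maps $W_j$ to $W_{j-|m|}$ for all sufficiently negative $j$. This gives $d_{j-|m|}=d_j$ for those $j$, contrary to Claim~1.

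\textit{Claim 3: $\ell(k)/k\to\infty$.} Fix $g\ne e$. Choose $j_0$ with $gN_{j_0}\cap N_{j_0}=\emptyset$, and $J$ with $\tp\notin U_J$. For large $k$ we have $\ttau^{-k}\tp\in N_{k-J}\subset N_{j_0}$, so $g\ttau^{-k}\tp\in U_{-j_0}$. Hence
\[
\varphi^k(g)\tp=\ttau^kg\ttau^{-k}\tp\in U_{k-j_0}.
\]
A path from $\tp$ to this point crosses $W_J,\dots,W_{k-j_0}$ in order. Its length is thus at least $d_J+\dots+d_{k-j_0-1}$, which is superlinear in $k$ by Claim~1.

\textit{Claim 4: a family with members that settle at two different elements has uncountably many deadlocked members.} By Lemma~\ref{lem:lift}(ii), all members satisfy $d(X_{k+1},\ttau X_k)\le V_2$ for some constant $V_2$. Choose $J$ with $d_J>V_2$ and $\tD\cap U_J=\emptyset$. If $X_k\in U_J$, then $\ttau X_k\in U_{J+1}$, and hence $X_{k+1}\in U_J$. So $U_J$ is a trap, and a trajectory that settles at $e$ has $X_k\notin U_J$ for every $k$.

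By Lemma~\ref{lem:lift}(i), every member that settles at $g$ therefore has its parameter in
\[
E_g\coloneqq\{\sigma\in[0,1]\mid\ttau^{-k}X_k(\sigma)\in gN_{k-J}\ \text{ for all }k\ge0\}.
\]
These sets are closed, and they are pairwise disjoint by Claim~2. Suppose that only countably many members were deadlocked. Adding the uncovered parameters as singletons would write $[0,1]$ as a countable union of disjoint closed sets, at least two of them nonempty. Sierpi\'nski's theorem \cite{sierpinski} states that this is impossible. This proves Claim~4.

Now let $K$ be a spine. If no point of $K$ recovers, there is nothing to prove. Otherwise, choose a lift $\tilde z$ of a recovering point that settles at $e$. Then $a_1\tilde z$ settles at $a_1$. Claim~4, applied to an arc in $\tK$ between these two lifts, gives uncountably many deadlocked points of $K$.

Thus Mode~A has $\ell(k)=O(k)$ and admits a deadlock-free controller, while Mode~B has neither property. This proves (a) and the positive part of (b).

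\textbf{Phase III (violation time).} It remains to prove \eqref{eq:regret} when $\ell$ is unbounded, in either mode. Let $\tP$ be any lifted piece. Write $\ttau=c\,\ttau_0$, with $\ttau_0$ the identity on $\tP$ and $c\in\Pi$. Put $\varphi_0(g)\coloneqq\ttau_0g\ttau_0^{-1}$ and $c_k\coloneqq c\,\varphi_0(c)\cdots\varphi_0^{k-1}(c)$. Then $\varphi^k(g)=c_k\varphi_0^k(g)c_k^{-1}$. The automorphism $\varphi_0$ fixes every element of the stabilizer $A$ of $\tP$. By Lemma~\ref{lem:lift}(i), the map $c_k^{-1}X_k:\tK\to\tM$ therefore commutes with $A$.

Since $M$ deformation retracts to a wedge of circles, there is a continuous equivariant quasi-isometry $R$ from $\tM$ to the Cayley tree of $\Pi$. The group $A$ is nonabelian, so it contains elements $a,a'\ne e$ whose axes in this tree are disjoint. Fix a compact connected set $I\subset\tK$ that contains a point $\tilde z$ together with $a\tilde z$ and $a'\tilde z$.

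The set $R(c_k^{-1}X_k(I))$ is connected, and it contains $y$, $ay$ and $a'y$ for some $y$. In a tree, the segment from $y$ to $ay$ meets the axis of $a$, and likewise for $a'$. So this set contains the bridge between the two axes, which does not depend on $k$. Hence, for every $k$, some trajectory starting in $I$ satisfies
\begin{equation}\label{eq:pinned}
|g_0|\le C,\qquad|c_k^{-1}g_k|\le C.
\end{equation}
We show that, for a suitable $\tP$, this forces
\begin{equation}\label{eq:steps}
\sum_{j<k}|w_j|\ge\epsilon_1k-C,
\end{equation}
where $\epsilon_1>0$ depends only on the constraints. Lemma~\ref{lem:lift}(iv) then gives \eqref{eq:regret}.

\textit{Case 1: $\tau$ has a twist.} Simple closed curves in a planar surface separate it. So $\varphi$ and $\varphi_0$ act trivially on $H_1(M)\cong\mathbb{Z}^b$. Denoting homology classes by brackets, we get $[c_k]=k[c]$ and $[g_k]=[g_0]+\sum_{j<k}[w_j]$. A twist curve encloses an obstacle, so its class is nonzero. By (F2), the classes $[c]$ of two adjacent lifted pieces are different. Choose $\tP$ with $[c]\ne0$. Then \eqref{eq:pinned} gives \eqref{eq:steps}.

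\textit{Case 2: $\tau=\mathrm{id}$.} Now $\varphi(g)=cgc^{-1}$ and $c_k=c^k$, and $c\ne e$ because $\ell$ is unbounded. The recursion $g_{j+1}=cg_jc^{-1}w_j$ yields
\[
g_0^{-1}c^{-k}g_k=\Big(\prod_{j=0}^{k-1}c^{-j-1}w_j\,c^{j+1}\Big)c^{-k}.
\]
Brooks' counting construction \cite{brooks}, \cite[Section~2.3]{calegari} provides a homogeneous quasimorphism $Q$ on the free group $\Pi$ with $Q(c)\ne0$. That is, $|Q(gg')-Q(g)-Q(g')|$ is bounded, $Q(g^m)=mQ(g)$, and $Q$ is invariant under conjugation. The left-hand side above has bounded length by \eqref{eq:pinned}. The product in parentheses consists of $\sum_{j<k}|w_j|$ conjugates of generators and their inverses. Applying $Q$ gives
\[
k|Q(c)|\le C+C'\sum_{j<k}|w_j|,
\]
where $C'$ depends only on $Q$. This is \eqref{eq:steps}, and the proof of Theorem~\ref{th:main} is complete. \hfill$\square$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor:conflict}.} Lift all trajectories on $[-1,0]$ from the same point of $\tD$. For $t\ge0$ they then form a family, whose members $\sigma=0$ and $\sigma=1$ settle at $e$ and $a_j$. If $\gamma>0$, choose $j$ with $\nu(a_j)=1$ in \eqref{eq:norm}. The continuous function $\rho(Z,e)$ then takes every value in $[0,1]$, while the recovering members account for only countably many values. If $\gamma=0$, the hypothesis $\ell(k)\ne O(k)$ places us in Mode~B, and Claim~4 applies for any $j$. \hfill$\square$

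\end{document}
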